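# The Closest Pair of Features Sets the Barren Plateau Depth of Permutation-Equivariant Quantum Fourier Models with Pauli Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-equivariant quantum circuits can avoid barren plateaus when the data are loaded once, but data re-uploading breaks the symmetry in every layer. We determine how long the protection survives. We consider $n$-qubit quantum Fourier models with one Pauli-encoded feature per qubit, $L\geq6$ uploads and the standard local observable. The trainable layers are independent. They are either Haar-random equivariant unitaries or random collective twists between Haar-random collective rotations. If the two closest features are at distance $\delta\geq1/\mathrm{poly}(n)$, the gradient variance of every layer is at least $e^{-\delta^2L}/\mathrm{poly}(n)$, and it falls to $2^{-n/2}$ at depth $\Theta(n/\delta^2)$. For typical uniformly random inputs, it is inverse polynomial exactly when $L=O(n^4\log n)$. Averaged over independent features with a common bounded density, it is inverse polynomial at every polynomial depth. Beyond a constant depth, the same holds for the variance of each nonconstant Fourier coefficient of bounded degree, whereas group averaging of a 2-design model leaves these variances exponentially small. At depths with no plateau, the model can already execute arbitrary circuits of $\Omega(1/\delta)$ gates.

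## I. Introduction

Many learning tasks concern unordered collections, such as the particles in a jet or the points of a cloud. Geometric quantum machine learning (GQML) builds this symmetry into a model by using trainable layers that commute with qubit permutations [2, 3]. A main motivation is to escape barren plateaus, in which gradients at random initialization are exponentially small in the number of qubits [4]. Schatzki et al. [5] proved that permutation-equivariant circuits do escape them, under a condition on the input states. In that setting the data are loaded once, and the subsequent dynamics stay in an algebra of polynomial dimension. The same algebra also permits classical simulation [6, 7].

Models for classical data usually upload the input many times [2, 8]. Each upload enlarges the frequency spectrum of the resulting quantum Fourier model (QFM) [9, 10]. For a fixed input, however, the encoding layer does not commute with permutations. When the features are distinct, the gates generate every $n$-qubit unitary up to a phase. The guarantee of Ref. [5] then no longer applies, and the Lie-algebraic theory [11] predicts a plateau once the circuit has mixed, without saying when that happens. General comparisons between re-uploading circuits and their data-free counterparts [12] do not determine this depth either.

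Wang, Lisser, Sreekumar and Toffano [1] recently asked how symmetry changes the coefficient statistics of a QFM. They organized the spectrum into frequency orbits and showed that, for 2-design layers, group averaging adds the coefficient variances within each orbit. They noted that this gain does not by itself give larger gradients. Their variance analysis also leaves out equivariant layers, which are far from 2-designs on the full unitary group. We therefore study whether equivariance keeps gradients and Fourier coefficients from vanishing in a deep re-uploading model.

Our first contribution is a lower bound on the gradient variance of every layer, for Pauli encoding and two natural layer ensembles. If two features are at distance $\delta$, exchanging their qubits is almost a symmetry of the whole circuit, and the associated signal survives for about $\delta^{-2}$ uploads. We detect this signal with a replacement lemma. At polynomial cost, it lets us prescribe a bounded number of layers and replace all others by random collective rotations. The same lemma excludes vanishing expressivity [10] for all frequencies of bounded degree. Earlier plateau-free deep models use small initial angles [13], non-unital noise [14] or intermediate measurements [15]. The circuits here are unitary, and their parameters range over the whole domain.

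We then prove an upper bound that matches the decay rate up to a constant factor. Distinct features allow collective pulses to address individual qubits, as in ensemble control [16]. We make this addressing exact with quantum signal processing [17, 18] and turn it into a mixing estimate. This step adapts the comparison method for random walks [19] and the spectral profile method [20], and it uses the gap of random Pauli rotations [21]. Together, the two bounds locate the barren plateau.

The paper is organized as follows. Section II defines the model and states the replacement lemma. Section III gives the lower bounds for gradients and Fourier coefficients. Section IV gives the upper bound and the resulting depth thresholds. All proofs are in the appendices.

## II. Equivariant Re-uploading Framework

Let $n\geq7$ and let $S_x,S_y,S_z$ be the collective spin operators, for example $S_z=\frac12\sum_jZ_j$. For an input $\boldsymbol x\in\mathbb R^n$, consider

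$$
U(\boldsymbol x,\boldsymbol\theta)=W_LE(\boldsymbol x)W_{L-1}\cdots E(\boldsymbol x)W_0,\qquad E(\boldsymbol x)=\bigotimes_{j=1}^nR_Z(x_j), \tag{1}
$$

where $R_Z(t)=e^{-itZ/2}$ and $\boldsymbol\theta=(W_0,\dots,W_L)$. We use the local observable of Ref. [1],

$$
\hat O=\frac1n\sum_j(|0\rangle\langle0|)_j=\frac I2+\frac{S_z}{n},
$$

and the hypothesis function

$$
f(\boldsymbol x,\boldsymbol\theta)=\langle0|U^\dagger\hat OU|0\rangle=\sum_{\boldsymbol\omega\in\{-L,\dots,L\}^n}c_{\boldsymbol\omega}(\boldsymbol\theta)e^{-i\boldsymbol x\cdot\boldsymbol\omega}. \tag{2}
$$

A layer is *equivariant* if it commutes with all qubit permutations. Such layers make $f$ permutation invariant. Two examples are the *collective rotations* $g^{\otimes n}$, with $g\in SU(2)$, and the *twists* $e^{-i\gamma S_z^2}$. Let $\mathcal W$ be the set of products $g'^{\otimes n}e^{-i\gamma S_z^2}g^{\otimes n}$.

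**Definition 1 (Layer ensembles).** The layers $W_0,\dots,W_L$ are independent and share one of two distributions.

- In the *shallow ensemble*, $W=g'^{\otimes n}e^{-i\gamma S_z^2}g^{\otimes n}$. Here $g,g'$ are Haar random, $\gamma$ is uniform in $[0,8\pi)$, and the three are independent.
- In the *deep ensemble*, $W$ is Haar random in a closed group of equivariant unitaries that contains $\mathcal W$. The group of all equivariant unitaries is one choice.

Every result below holds for both ensembles. Only second moments enter, so exact 2-designs over these groups serve equally well. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

Let $\partial_{l,a}f$ be the derivative at $t=0$ under the substitution $W_l\mapsto W_le^{-itS_a}$. This substitution preserves the layer distribution, so the derivative has mean zero. The *gradient variance* of layer $l$ is

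$$
G_l(\boldsymbol x)=\sum_{a\in\{x,y,z\}}\mathbb E_{\boldsymbol\theta}\,|\partial_{l,a}f(\boldsymbol x,\boldsymbol\theta)|^2 .
$$

Let $y_{ij}\in[0,\pi]$ be the distance between $x_i$ and $x_j$ on the circle $\mathbb R/2\pi\mathbb Z$, and define

$$
s_{ij}=\sin^2\frac{y_{ij}}2,\qquad \lambda_{ij}=\frac{1+2\cos y_{ij}}3=1-\frac43s_{ij},\qquad \delta=\min_{i<j}y_{ij}. \tag{3}
$$

Every input satisfies $\delta\leq2\pi/n<1$.

Call a function $\ell(W_0,\dots,W_L)$ *layerwise quadratic* if it is linear in $W_l\otimes\overline{W_l}$ for each $l$. The output, its derivatives $\partial_{l,a}f$ and its Fourier coefficients all have this property.

**Lemma 2 (Layer replacement).** *Let $\ell$ be layerwise quadratic, let $\mathcal I\subseteq\{0,\dots,L\}$, and put $\kappa=\binom{n+3}{3}^6$. For $\boldsymbol W\in\mathcal W^{\mathcal I}$, let $\tilde\ell(\boldsymbol W)$ be the mean of $\ell$ when the layers in $\mathcal I$ equal $\boldsymbol W$ and all others are independent Haar-random collective rotations. Then every nonzero complex measure $\mu$ on $\mathcal W^{\mathcal I}$, with total variation $\|\mu\|$, satisfies*

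$$
\mathbb E_{\boldsymbol\theta}|\ell|^2\geq\kappa^{-|\mathcal I|}\,\|\mu\|^{-2}\left|\int\tilde\ell\,d\mu\right|^2. \tag{4}
$$

The proof is given in Appendix A. We call the layers in $\mathcal I$ *prescribed* and the others *averaged*. In our applications only the last layer entangles, so the right-hand side is a calculation with Bloch vectors.

## III. Nonvanishing Gradients and Coefficients

### A. Gradient variance

The first theorem shows that one pair of nearby, unequal features keeps the gradient of every layer from vanishing.

**Theorem 3 (Gradient lower bound).** *Consider the model of Eqs. (1) and (2), with layers as in Definition 1 and $L\geq6$. For every input and every $0\leq l\leq L$,*

$$
G_l(\boldsymbol x)\geq n^{-C}\max_{i<j}s_{ij}^6\lambda_{ij}^{2L}. \tag{5}
$$

*In particular, $G_l(\boldsymbol x)\geq n^{-C}\delta^{12}e^{-\delta^2L}$.*

The proof is given in Appendix B. Since $\delta\leq2\pi/n$, every input with $\delta\geq1/\mathrm{poly}(n)$ has inverse-polynomial gradient variance for $L=O(n^2\log n)$.

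For random data, a suitable pair occurs with inverse-polynomial probability at every polynomial depth. This statement extends to points with several features, each point being encoded in one qubit.

**Corollary 4 (Random data).** *Replace the encoding in Eq. (1) by $\bigotimes_ju(x_j)$, where $u$ is any measurable map into $SU(2)$. Let the points $x_j$ be independent and identically distributed, and let $y\in[0,\pi]$ be the Bloch rotation angle of $u(x_1)u(x_2)^\dagger$. Suppose that there are $A,\alpha>0$ with $\Pr[y\leq\epsilon]\leq A\epsilon^\alpha$ for all $\epsilon>0$. Then, for $L\geq6$ and $1\leq l\leq L-2$,*

$$
\mathbb E_{\boldsymbol x}G_l(\boldsymbol x)\geq n^{-C}L^{-C'},
$$

*where $C'$ depends only on $A$ and $\alpha$. For Pauli encoding, this holds for all $0\leq l\leq L$.*

The proof is also in Appendix B. Pauli-encoded features with a bounded density on the circle satisfy the assumption.

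### B. Fourier coefficient variance

Reference [1] describes an invariant QFM through its symmetrized coefficients $a_{\boldsymbol\nu}=\sum_{\boldsymbol\omega\in[\boldsymbol\nu]}c_{\boldsymbol\omega}$, where $[\boldsymbol\nu]$ is a frequency orbit. For the group average of a model whose layers are independent 2-designs on the full unitary group, it proves $\operatorname{Var}(a_{\boldsymbol\nu})=\sum_{\boldsymbol\omega\in[\boldsymbol\nu]}\operatorname{Var}(c_{\boldsymbol\omega})$. With integer frequencies and $\|\hat O\|\leq1$, Parseval's identity bounds this sum by $\mathbb E_{\boldsymbol x}\operatorname{Var}_{\boldsymbol\theta}f\leq2^{-n}$, however large the orbit is. Equivariant layers behave differently.

**Theorem 5 (Nonvanishing expressivity).** *Consider the model of Eqs. (1) and (2), with layers as in Definition 1. Fix an even $k\geq2$ and an integer $m\geq1$, and let $n\geq k$ and $L\geq2k(m+1)+3$. Suppose that $\boldsymbol\nu\neq0$ has at most $k$ nonzero entries, each of absolute value at most $m$. Then*

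$$
\operatorname{Var}_{\boldsymbol\theta}(a_{\boldsymbol\nu})\geq\operatorname{Var}_{\boldsymbol\theta}(c_{\boldsymbol\nu})\geq n^{-C_{k,m}}L^{-3k}, \tag{6}
$$

*where $C_{k,m}$ depends only on $k$ and $m$.*

The proof is given in Appendix C. The bound holds for individual Fourier coefficients, so it does not rely on the normalization of the orbit basis.

## IV. Onset of the Barren Plateau

This section uses Pauli encoding and assumes $\delta>0$. Let $\delta_3$ be the length of the shortest arc containing three features, and define

$$
d_j=\min\Big\{\delta_3,\ \min_{i\neq j}y_{ij}\Big\},\qquad \Gamma=\sum_{j=1}^n\frac{\delta^2}{d_j^2}. \tag{7}
$$

Then $\min_jd_j=\delta$ and $2\leq\Gamma\leq n$. Informally, $\Gamma$ counts the features that are about as crowded as the closest pair.

### A. Addressing qubits through the data

A *word of length $w$* is a product of $w$ unitaries, each of which is a collective rotation, a twist, or of the form $E(\boldsymbol x)^\dagger g^{\otimes n}E(\boldsymbol x)$. For a nonempty set $A$ of qubits, put $d_A=\min_{j\in A}d_j$.

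**Proposition 6 (Exact compilation).** *If a Pauli string $P$ is supported in $A$, then every $e^{-itP}$ equals, up to a phase, a word of length at most $C/d_A$.*

The proof is given in Appendix D. The length does not grow with the weight of $P$, which is what later keeps factors of $n$ out of the decay rate.

Since $E^\dagger=X^{\otimes n}EX^{\otimes n}$, a word of length $w$ is realized by Eq. (1), with layers in $\mathcal W$, for every even $L\geq2w$. At a fixed input and an even depth $L\approx\delta^{-2}$, the model therefore realizes all circuits of $c/\delta$ two-qubit gates. At the same depth, Theorem 3 gives inverse-polynomial gradients whenever $\delta\geq1/\mathrm{poly}(n)$. The absence of a plateau thus does not come from confinement to a small algebra.

### B. Variance upper bound

**Theorem 7 (Variance upper bound).** *Consider the circuit of Eq. (1), with layers as in Definition 1 and an input with $\delta>0$. For every Hermitian observable of norm at most one and every layer $l$,*

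$$
\operatorname{Var}_{\boldsymbol\theta}f\leq2^{-n}+e^{C\Gamma-c\delta^2L},\qquad G_l\leq3n^2\operatorname{Var}_{\boldsymbol\theta}f. \tag{8}
$$

Combining Theorems 3 and 7 gives the depth thresholds.

**Corollary 8 (Barren plateau depth).** *In the setting of Theorem 3, the following hold for every layer $l$.*

*(i) Suppose that $\delta\geq1/\mathrm{poly}(n)$ and $n$ is large. Then $G_l>2^{-n/2}$ for $L\leq cn/\delta^2$, and $G_l\leq2^{-n/2}$ for $L\geq Cn/\delta^2$.*

*(ii) Let the features be independent and uniform on the circle. For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, with probability at least $1-\epsilon$ over the input, all $L\geq6$ satisfy*

$$
c_\epsilon n^{-C}e^{-C_\epsilon L/n^4}\leq G_l\leq C_\epsilon n^2\big(2^{-n}+e^{-c_\epsilon L/n^4}\big). \tag{9}
$$

Both proofs are given in Appendix E. Table I collects the consequences. For uniform features and $L\gg n^4\log n$, Eq. (9) shows that the average in Corollary 4 is carried by rare inputs.

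| Input | Inverse-polynomial $G_l$ | Depth at which $G_l$ reaches $2^{-n/2}$ |
|---|---|---|
| Any input with $\delta\geq1/\mathrm{poly}(n)$ | if $L=O(\delta^{-2}\log n)$ | $\Theta(n/\delta^2)$ |
| Equally spaced features | if $L=O(n^2\log n)$ | $\Theta(n^3)$ |
| Typical uniform features | if and only if $L=O(n^4\log n)$ | $\Theta(n^5)$ |

*Table I. Depth thresholds for Pauli encoding and the local observable.*

## V. Conclusion

For the ensembles considered here, permutation symmetry continues to protect a Pauli-encoded QFM under data re-uploading, although the gates are universal. The protection comes from approximate symmetries of the input, and the closest pair of features sets its duration. Equivariant layers also keep every nonconstant Fourier coefficient of bounded degree from vanishing at polynomial depth, which averaging a 2-design model cannot do.

The results concern random initialization. They do not guarantee that training converges, and we have not optimized the polynomial factors. For inputs with large $\Gamma$, such as equally spaced features, the depth at which the variance first becomes superpolynomially small is located only between the orders $\delta^{-2}\log n$ and $\delta^{-2}(\Gamma+\log n)$. Proposition 6 concerns specially chosen parameters. Whether typical parameters admit an efficient classical simulation, in the spirit of Ref. [22], remains open.

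## Appendix A: Layer replacement

### 1. Proof of Lemma 2

Let $\mathcal F$ be the space of functions of an equivariant unitary $W$ that are linear in $W\otimes\overline W$. The equivariant operators are spanned by the $\binom{n+3}3$ symmetrized Pauli strings, so $\dim\mathcal F\leq\binom{n+3}3^2$.

*Means.* For any operator $B$, the average $\bar B=\mathbb E_g\,g^{\otimes n}Bg^{\dagger\otimes n}$ is a linear combination of qubit permutations, by Schur–Weyl duality. It therefore commutes with every equivariant $W$. Both ensembles are invariant under right multiplication by collective rotations, so

$$
\mathbb E_W\,WBW^\dagger=\mathbb E_W\,W\bar BW^\dagger=\bar B.
$$

Every $F\in\mathcal F$ thus has the same mean over the layer ensemble as over collective rotations. Consequently, $\tilde\ell$ is the conditional expectation of $\ell$ given the layers in $\mathcal I$. Jensen's inequality gives $\mathbb E|\ell|^2\geq\mathbb E|\tilde\ell|^2$.

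*Point values.* Restrict $\mathcal F$ to a compact group of equivariant unitaries, and choose an orthonormal basis $F_1,\dots,F_D$ for Haar measure. The space is invariant under left translation, so $\sum_i|F_i(W)|^2$ is constant and equals $D$. Cauchy–Schwarz gives

$$
|F(W_*)|^2\leq D\,\mathbb E|F|^2
$$

at every point $W_*$ of the group. Apply this once for the deep ensemble, or once to each of the three factors of a shallow layer. In both cases $|F(W_*)|^2\leq\kappa\,\mathbb E|F|^2$ for all $W_*\in\mathcal W$.

Treating the layers in $\mathcal I$ one at a time gives $\sup|\tilde\ell|^2\leq\kappa^{|\mathcal I|}\mathbb E|\tilde\ell|^2$. Equation (4) follows from $|\int\tilde\ell\,d\mu|\leq\|\mu\|\sup|\tilde\ell|$. ∎

### 2. Observables obtained from the last layer

Put $S_\pm=S_x\pm iS_y$ and

$$
Q=\sum_{i<j}(2Z_iZ_j-X_iX_j-Y_iY_j).
$$

**Lemma 9 (Collective observables).** *For each $k\geq1$, there is a complex measure $\mu$ on $\mathcal W$ with $\|\mu\|\leq4n(2n+3)^k$ and $\int W^\dagger\hat OW\,d\mu=S_+^k$. There is also such a measure for $Q$, with $\|\mu\|\leq16n(2n+3)^2$.*

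*Proof.* Each of $S_x,S_y$ is $n/2$ times the difference of two rotated copies of $\hat O$. Thus $S_+$ is obtained with total variation $2n$. Next,

$$
e^{i\gamma S_z^2}S_+e^{-i\gamma S_z^2}=S_+e^{i\gamma(2S_z+1)}.
$$

Integrate this over $[0,2\pi)$ against $\sum_{|q|\leq n+1}q^{k-1}e^{-iq\gamma}\,d\gamma/2\pi$. The result is $S_+(2S_z+1)^{k-1}$, and the total variation grows by a factor of at most $(2n+3)^k$.

A quarter turn about the $y$ axis sends $2S_z$ to $S_++S_-$ and sends $S_+$ to $-S_z+(S_+-S_-)/2$. Averaging over $z$ rotations against the character of charge $k$ then leaves only $S_+^k/2$. The operations used, in order, are a rotation, a twist and further rotations, so their product lies in $\mathcal W$.

Finally, $S_+^2+S_-^2=2(S_x^2-S_y^2)$ and $Q=2(S_z^2-S_x^2)+2(S_z^2-S_y^2)$. Hence $Q$ is a sum of four rotated copies of $S_+^2$. ∎

The set $\mathcal W$ is closed under multiplication by collective rotations. In Lemma 2 we may therefore treat the last layer as a prescribed rotation followed by the observable $Q$ or $S_+^k$, at a cost polynomial in $n$ for fixed $k$.

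## Appendix B: Gradient lower bounds

### 1. Proof of Theorem 3

When all layers are collective rotations, the state is a product with Bloch vectors $\boldsymbol r_j$. We write $g$ also for the Bloch rotation of $g\in SU(2)$, and $R(t)$ for the rotation by $t$ about $e_z$. Then

$$
\langle Q\rangle=\sum_{i<j}\operatorname{Tr}(MD_{ij}),\qquad M=3e_ze_z^{\mathsf T}-I,\qquad D_{ij}=\boldsymbol r_i\boldsymbol r_j^{\mathsf T}.
$$

Fix a pair, drop its indices and put $y=x_i-x_j$. The matrix $D$ evolves linearly:

- an upload sends $D$ to $R(x_i)DR(x_j)^{\mathsf T}$;
- a prescribed rotation sends $D$ to $gDg^{\mathsf T}$;
- an averaged layer sends $D$ to $(\operatorname{Tr}D)I/3$.

An upload between two averaged layers therefore contributes the factor $\operatorname{Tr}R(y)/3=\lambda$. An upload between an averaged layer and the measurement of $Q$ contributes $\operatorname{Tr}(MR(y))/3=4s/3$.

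Let $g_\beta$ be the rotation by $\beta$ about $e_x$. Two uploads surrounding $g_\beta$, with averaged layers on both sides, contribute

$$
\tau(\beta)=\frac13\operatorname{Tr}\big[R(y)g_\beta R(y)g_\beta^{\mathsf T}\big]=\frac{4(1-s-s\cos\beta)^2-1}{3}. \tag{B1}
$$

Indeed, two rotations by $y$ about axes at angle $\beta$ compose to a rotation whose half-angle has cosine $\cos^2(y/2)-\sin^2(y/2)\cos\beta$. We also need

$$
\zeta(\beta)=e^{\mathsf T}R(y)e=1-2s+2s\cos^2\beta,
$$

where $e$ is any unit vector at angle $\beta$ from $e_z$.

Prescribe $g_\beta$ in layer $l$. If $l<L$, prescribe the identity rotation in layer $L$. Average all other layers. The pair contributes $\lambda^N$ times a quadratic polynomial in $\cos\beta$, whose $\cos^2\beta$ coefficient we denote by $q(s)$:

| Layer | Polynomial | $N$ | $q(s)$ |
|---|---|---|---|
| $l=0$ | $\frac43s\,\zeta(\beta)$ | $L-2$ | $\frac83s^2$ |
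| $1\leq l\leq L-2$ | $\frac43s\,\tau(\beta)$ | $L-3$ | $\frac{16}9s^3$ |
| $l=L-1$ | $\zeta(\beta)-\tau(\beta)$ | $L-2$ | $2s-\frac43s^2$ |
| $l=L$ | $\zeta(\beta)-\lambda$ | $L-1$ | $2s$ |

In every case $q(s)\geq\frac23s^3$ for $0\leq s\leq1$.

Since $\lambda$ may be negative, we need an even exponent. If $N$ is odd, choose a layer $p$ with $1\leq p\leq L-2$ and $|p-l|\geq2$. Such a layer exists because $L\geq6$. Prescribing $g_{\beta'}$ there replaces a factor $\lambda^2$ by $\tau(\beta')$. Equation (B1) gives

$$
\tau(\pi/2)-\tfrac14\tau(0)+\tfrac14\tau(\pi)=\lambda .
$$

A signed measure of total variation $3/2$ on layer $p$ thus lowers $N$ by one, for all pairs simultaneously. We may therefore assume that $N\leq L$ is even.

Summing over pairs gives a function $F(\beta)=A_0+A_1\cos\beta+A_2\cos^2\beta$ with

$$
A_2=\sum_{i<j}q(s_{ij})\lambda_{ij}^N\geq\frac23\max_{i<j}s_{ij}^3|\lambda_{ij}|^L.
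$$

Since $F'(3\pi/4)-F'(\pi/4)=2A_2$, some $\beta$ has $|F'(\beta)|\geq A_2$. By Lemma 9, $F'(\beta)$ has the form $\int\tilde\ell\,d\mu$ for $\ell=\partial_{l,x}f$, with at most three prescribed layers and $\|\mu\|\leq n^C$. Lemma 2 proves Eq. (5).

For the closest pair, $s\geq\delta^2/\pi^2$ and $\lambda\geq1-\delta^2/3\geq e^{-\delta^2/2}$, because $\delta<1$. This gives the last claim. ∎

### 2. Proof of Corollary 4

Define $s$ and $\lambda$ from $y$ as in Eq. (3). We first show that

$$
\mathbb E_{\boldsymbol x}G_l\geq n^{-C}\,\mathbb E[s^6\lambda^{2L}]. \tag{B2}
$$

For Pauli encoding this follows from Theorem 3.

For a general encoding, let $R_j$ be the Bloch rotation of $u(x_j)$. The rotations $R_2^{\mathsf T}R_1$ and $R_1R_2^{\mathsf T}$ both have angle $y$. Call their oriented axes $b$ and $b'$. Prescribe rotations $g$ in layer $l$ and $g'$ in layer $L$, where $1\leq l\leq L-2$. The preceding rules give $\langle Q\rangle=\sum_{i<j}h(x_i,x_j)$ with the symmetric kernel

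$$
h(x_1,x_2)=\lambda^{L-3}\,\tau(\beta)\,\frac{2s}3\,(g'b')^{\mathsf T}M(g'b'),\qquad\cos\beta=b^{\mathsf T}gb'.
$$

For any real symmetric kernel $h'$ and independent, identically distributed points,

$$
\mathbb E\Big(\sum_{i<j}h'(x_i,x_j)\Big)^2\geq\mathbb E\,h'(x_1,x_2)^2,
$$

because every cross term is the mean of a square. Apply this to the three derivatives of $h$ with respect to $g$. Then use Lemma 2 and average over Haar-random $g,g'$.

The squared derivatives of $\tau$ sum to $\tau'(\beta)^2$, where $\tau'(\beta)=\frac83s\sin\beta\,(1-s-s\cos\beta)$. Since $\cos\beta$ is uniform in $[-1,1]$, the mean of this square is at least $cs^2$. The factor involving $g'$ has a positive constant mean square. We obtain Eq. (B2), even with $s^4$ in place of $s^6$.

Now put $\epsilon=L^{-1/2}$ and partition $SO(3)$ into $O(\epsilon^{-3})$ sets of diameter at most $\epsilon$. Cauchy–Schwarz gives $\Pr[y\leq\epsilon]\geq c\epsilon^3$. With $\epsilon'=(c\epsilon^3/2A)^{1/\alpha}$, the event $\epsilon'<y\leq\epsilon$ has probability at least $c\epsilon^3/2$. On this event $s^6\lambda^{2L}\geq e^{-1}(\epsilon'/\pi)^{12}$. Hence $\mathbb E[s^6\lambda^{2L}]\geq L^{-C'}$. ∎

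## Appendix C: Fourier coefficient variance

Here and in Appendix D we use the following form of quantum signal processing (QSP) [17, 18]. *If $a(x)=\sum_{q=0}^ra_qe^{i(q-r/2)x}$ satisfies $|a(x)|\leq1$ for all real $x$, then there are $g_0,\dots,g_r\in SU(2)$ for which the upper-left entry of*

$$
g_rR_Z(x)g_{r-1}\cdots R_Z(x)g_0 \tag{C1}
$$

*is $a(x)$.* Multiplying by a constant matrix prescribes the upper-right entry instead.

*Proof of Theorem 5.* Invariance gives $a_{\boldsymbol\nu}=|[\boldsymbol\nu]|c_{\boldsymbol\nu}$, which proves the first inequality. Averaging the last layer gives $\mathbb E_{\boldsymbol\theta}f=1/2$, so $\operatorname{Var}(c_{\boldsymbol\nu})=\mathbb E|c_{\boldsymbol\nu}|^2$. We bound this with Lemma 2 and the observable $S_+^k$. Constants in this proof may depend on $k$ and $m$.

On a product state,

$$
\langle S_+^k\rangle=\frac{k!}{2^k}\sum_{|J|=k}(v^{\mathsf T})^{\otimes k}\bigotimes_{j\in J}\boldsymbol r_j,\qquad v=e_x+ie_y.
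$$

Fix $J$ and write its features as $\boldsymbol z=(z_1,\dots,z_k)$. On $(\mathbb C^3)^{\otimes k}$, an upload acts by $R(\boldsymbol z)=\bigotimes_jR(z_j)$. An averaged layer acts by the orthogonal projector $\Pi$ onto the $SO(3)$-invariant tensors.

Choose $r\in\{2k(m+1),\,2k(m+1)+1\}$ so that $N=L-r-2\geq0$ is even. We average layers $1,\dots,N+1$ and prescribe the other $r+2$ layers.

*The first layer.* The tensors $(ge_z)^{\otimes k}$ span the symmetric tensors. A fixed complex measure on layer $0$ therefore produces $w^{\otimes k}$, where $w=e_z+ie_x$. After the first upload and average, this becomes

$$
\xi(\boldsymbol z)=\Pi R(\boldsymbol z)w^{\otimes k}.
$$

*The averaged layers.* The next $N$ uploads apply $\Lambda^N$, where $\Lambda=\Pi R(\boldsymbol z)\Pi$. The half turn $g_\pi$ about $e_x$ satisfies $g_\pi R(z)=R(z)^{\mathsf T}g_\pi$ and $g_\pi^{\otimes k}\Pi=\Pi$. Hence

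$$
\Lambda=\tfrac12\Pi\big(R(\boldsymbol z)+R(\boldsymbol z)^{\mathsf T}\big)\Pi \tag{C2}
$$

is Hermitian.

*The last layers.* Use the last $r$ uploads to implement Eq. (C1). Conjugation by this matrix sends $|0\rangle\langle1|$ to $\overline{a(z)}^{\,2}|0\rangle\langle1|$ plus terms of lower charge. Average an extra $z$ rotation in layer $L-r$ against the character of charge $k$. This multiplies the row vector $(v^{\mathsf T})^{\otimes k}$ by $\prod_j\overline{a(z_j)}^{\,2}$ and removes all other terms.

These multipliers span all symmetric trigonometric polynomials of degree at most $m$ in each variable. To see this, let $h$ be a univariate trigonometric polynomial of degree at most $m$, and put $\rho=r\bmod2$. Let $b_t(z)$ be the Taylor polynomial of order $k$ in $t$ of $(1+te^{-i\rho z}h(z))^{1/2}$. Its degree in $z$ is at most $k(m+1)$, so $\bar a=e^{i\rho z/2}b_t$ is admissible after rescaling. The coefficient of $t^k$ in $\prod_j\overline{a(z_j)}^{\,2}$ is $\prod_jh(z_j)$. Such products span the stated space by polarization.

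Permute $\boldsymbol\nu$ so that it is supported on its first $k$ entries, and choose the multiplier

$$
\phi(\boldsymbol z)=\frac1{k!}\sum_{\pi\in S_k}e^{-i\sum_j\nu_{\pi(j)}z_j}.
$$

A further fixed rotation in layer $L-r$ changes $v^{\mathsf T}$ into $w^\dagger g_\pi$. Across the one remaining upload,

$$
(w^\dagger g_\pi)^{\otimes k}R(\boldsymbol z)\Pi=\xi(\boldsymbol z)^\dagger.
$$

We have thus constructed a measure of total variation at most $n^C$ against which the averaged output integrates to

$$
\sum_{|J|=k}\phi(\boldsymbol x_J)\Psi(\boldsymbol x_J),\qquad\Psi=\xi^\dagger\Lambda^N\xi. \tag{C3}
$$

*Positivity.* The function $\Psi$ is symmetric, and it is nonnegative because $N$ is even. Only sets $J$ containing the support of $\boldsymbol\nu$ contribute to the coefficient of $e^{-i\boldsymbol x\cdot\boldsymbol\nu}$ in Eq. (C3). By symmetry, each contributes

$$
(2\pi)^{-k}\int|\phi(\boldsymbol z)|^2\,\Psi(\boldsymbol z)\,d\boldsymbol z. \tag{C4}
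$$

Put $\eta=c_0L^{-1/2}$ for a small constant $c_0$, and restrict the integral to $z_{2j-1}\in[0,\eta]$ and $z_{2j}\in[2\eta,3\eta]$. There $|\phi|\geq1/2$. Equation (C2) gives $\Lambda\geq\cos(3k\eta)\Pi$, so $\Psi\geq c\|\xi\|^2$.

Contract $\xi$ with the invariant tensor that pairs factors $2j-1$ and $2j$, which has norm $3^{k/4}$. Since $(R(z)w)^{\mathsf T}R(z')w=1-\cos(z-z')$, we obtain

$$
\|\xi\|\geq3^{-k/4}\prod_{j=1}^{k/2}\big(1-\cos(z_{2j}-z_{2j-1})\big)\geq c\eta^k.
$$

The region has volume $\eta^k$, so Eq. (C4) is at least $cL^{-3k/2}$. Lemma 2, with $\ell=c_{\boldsymbol\nu}$ and $r+2$ prescribed layers, proves Eq. (6). ∎

## Appendix D: Exact compilation

*Proof of Proposition 6.* Put $d=d_A$. Equalities between unitaries are understood up to a phase.

*Interpolation.* Let $D=\lceil20/d\rceil$ and consider the Fejér kernel

$$
F(t)=\left(\frac{\sin((D+1)t/2)}{(D+1)\sin(t/2)}\right)^2.
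$$

It has degree $D$, satisfies $0\leq F\leq F(0)=1$, and obeys $F(t)\leq\pi^2/((D+1)t)^2$ for $|t|\leq\pi$. Let the points $t_j$ be $d$-separated on the circle. For any $t$, the sum of $F(t-t_j)$ over all points except a nearest one is at most

$$
\frac{2\pi^2}{(D+1)^2d^2}\sum_{q\geq1}(q-\tfrac12)^{-2}=\frac{\pi^4}{(D+1)^2d^2}\leq\frac14.
$$

The inverse of the matrix $[F(t_i-t_j)]$ therefore has $\ell_\infty$ operator norm at most $4/3$. Any values in $[0,1]$ at these points are interpolated by a trigonometric polynomial of degree $D$ and supremum norm at most $\frac43\cdot\frac54=\frac53$.

Fix $B\subseteq A$. Color the features with three colors so that cyclic neighbors differ. Features of the same color are at distance at least $\delta_3\geq d$. Each feature in $B$ is at distance at least $d$ from every other feature. Thus each color class, together with $B$, is $d$-separated.

For each class, interpolate the value $1$ on $B$ and $0$ on the rest of the class. Multiply the three interpolants together and by $\sin(\pi/16)$. Since $(5/3)^3\sin(\pi/16)<1$, the resulting polynomial $b$ has degree at most $3D$ and satisfies

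$$
|b|\leq1,\qquad b(x_j)=\sin(\pi/16)\ \ (j\in B),\qquad b(x_j)=0\ \ (j\notin B).
$$

*Gates on a subset.* By QSP with $r=6D$, there is a matrix $V(x)$ of the form (C1) with upper-right entry $b(x)$. Since $r$ is even and $R_Z(x)=XR_Z(x)^\dagger X$, the operator $\bigotimes_jV(x_j)$ is a word of length $O(D)$.

For $j\notin B$, the matrix $V(x_j)$ is diagonal, so $ZV(x_j)ZV(x_j)^\dagger=I$. For $j\in B$, the same product equals $\cos(\pi/8)I+i\sin(\pi/8)\sigma_j$, where $\sigma_j$ is a unit real combination of $X$ and $Y$. Its fourth power anticommutes with $Z$. Hence the word

$$
Y_B=\bigotimes_j\big(ZV(x_j)ZV(x_j)^\dagger\big)^4
$$

reverses $Z_j$ exactly when $j\in B$. It follows that

$$
e^{-itS_z}\,Y_B\,e^{itS_z}\,Y_B^\dagger=\exp\Big(-it\sum_{j\in B}Z_j\Big).
$$

Conjugating by a collective rotation, we can apply any common single-qubit gate to the qubits of $B$, and the identity to all others, with a word of length $O(1/d)$.

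*Pauli rotations.* The remaining step is the standard synthesis of Pauli rotations from collective entangling gates [23]. Gates on two subsets reduce a nonidentity $P$ to $Z_i\prod_{j\in B}Z_j$, where $\{i\}\cup B\subseteq A$ and $i\notin B$. Its exponential is a $Z_i$ rotation conjugated by the product of the CNOT gates from $B$ to $i$.

Up to single-qubit gates on $\{i\}$ and on $B$, this product is $\exp(i\pi pq/4)$, where $p=Z_i$ and $q=\sum_{j\in B}Z_j$. Put $h=2S_z-p-q$. The identity

$$
(p+q+h)^2-(-p+q+h)^2-(p-q+h)^2+(-p-q+h)^2=8pq
$$

expresses this exponential through four twists, conjugated by $X$ gates on $\{i\}$ and on $B$. The construction uses a bounded number of twists and subset gates. Since $d\leq\pi$, its length is at most $C/d$. ∎

## Appendix E: Variance upper bound and depth thresholds

### 1. Contraction of second moments

We work with operators on two copies of the register, with the Frobenius norm. A unitary $V$ acts on them through conjugation by $V\otimes V$. Let $\mathcal M$ be the mean action of one trainable layer, and let $\mathcal E$ be the action of $E(\boldsymbol x)$. Let $\mathcal P_A$ be the Haar average over all unitaries on the qubits in $A$, which is an orthogonal projector.

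We use the second-moment case of the theorem of Haah, Liu and Tan [21]. *For a uniformly random nonidentity Pauli string $P$ on $A$ and a uniformly random angle $t$, the mean action of $e^{-itP}$ differs from $\mathcal P_A$ by at most $1-c$ in spectral norm, where $c>0$ does not depend on $A$.* Tensoring with the identity on the other qubits does not change this norm. By averaging the squared displacement, every operator $u$ is therefore moved by at least $c\|u-\mathcal P_Au\|$ by some Pauli rotation on $A$.

**Lemma 10 (Two-layer contraction).** *For any operator $v$ on two copies and any nonempty $A$, the operator $u=\mathcal Mv$ satisfies*

$$
\|u-\mathcal P_Au\|^2\leq Cd_A^{-2}\big(\|v\|^2-\|\mathcal M\mathcal E\mathcal Mv\|^2\big). \tag{E1}
$$

*Proof.* Let $\eta$ be the difference in parentheses. Write $\mathcal P_{\rm rot}$ and $\mathcal P_{\rm tw}$ for the projectors obtained by averaging over collective rotations and twists. In both ensembles, $u$ is fixed by collective rotations. In the deep ensemble it is also fixed by twists.

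In the shallow ensemble, $\mathcal M=\mathcal P_{\rm rot}\mathcal P_{\rm tw}\mathcal P_{\rm rot}$. The twist-invariant operator $u'=\mathcal P_{\rm tw}\mathcal P_{\rm rot}v$ then satisfies

$$
\|u'-u\|^2=\|u'\|^2-\|u\|^2\leq\eta.
$$

In both ensembles $\|\mathcal P_{\rm rot}\mathcal Eu\|\geq\|\mathcal M\mathcal Eu\|$, so $\|\mathcal Eu-\mathcal P_{\rm rot}\mathcal Eu\|^2\leq\eta$.

Each factor of a word thus moves $u$ by at most $2\sqrt\eta$. By Proposition 6 and the triangle inequality, every Pauli rotation on $A$ moves $u$ by at most $C\sqrt\eta/d_A$. The cited gap now gives Eq. (E1). ∎

### 2. Proof of Theorem 7

Let $\omega_l=\mathbb E[\rho_l\otimes\rho_l]$, where $\rho_l$ is the state after layer $l$. Then $\|\omega_l\|$ is nonincreasing and $\|\omega_0\|\leq1$. Moreover, $\omega_{l+2}=\mathcal M\mathcal E\mathcal Mv$, where $v=\mathcal E\omega_l$ has the same norm as $\omega_l$.

*First stage.* Order the qubits so that $d_1\leq\dots\leq d_n$, and take $A=\{k,\dots,n\}$. For a density operator $u$,

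$$
\mathcal P_Au=\frac{\Pi_+}{\operatorname{Tr}\Pi_+}\otimes\sigma_++\frac{\Pi_-}{\operatorname{Tr}\Pi_-}\otimes\sigma_-.
$$

Here $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces of the two copies of $A$, and the operators $\sigma_\pm\geq0$ have total trace one. Since $\operatorname{Tr}\Pi_\pm\geq4^{|A|-1}$, we get $\|\mathcal P_Au\|^2\leq4^{k-n}$.

Apply Lemma 10 to $v=\mathcal E\omega_l$. As $\|\mathcal Mv\|\geq\|\omega_{l+2}\|$, it gives

$$
\|\omega_{l+2}\|^2-4^{k-n}\leq Cd_k^{-2}\big(\|\omega_l\|^2-\|\omega_{l+2}\|^2\big).
$$

Whenever $\|\omega_l\|^2\geq4^{k+1-n}$, this implies

$$
\|\omega_{l+2}\|^2\leq(1-cd_k^2)\|\omega_l\|^2.
$$

The squared norm therefore crosses the interval $[4^{k+1-n},4^{k+2-n}]$ within $Cd_k^{-2}$ layers. Summing over $k$, there is an $L_0\leq C\sum_kd_k^{-2}=C\Gamma/\delta^2$ with $\|\omega_{L_0}\|\leq4\cdot2^{-n}$.

*Second stage.* Now let $A$ contain all qubits. Then $\mathcal P_A\omega_l$ is the second moment $\omega_{\rm H}$ of a Haar-random state. Apply Lemma 10 to $v=\mathcal E(\omega_l-\omega_{\rm H})$, for which $\mathcal P_A\mathcal Mv=0$. This gives

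$$
\|\omega_{l+2}-\omega_{\rm H}\|^2\leq(1-c\delta^2)\|\omega_l-\omega_{\rm H}\|^2.
$$

Since $\|\omega_{L_0}-\omega_{\rm H}\|\leq\|\omega_{L_0}\|$ and $\Gamma\geq2$, all $L\geq L_0$ satisfy

$$
\|\omega_L-\omega_{\rm H}\|\leq2^{-n}e^{C\Gamma-c\delta^2L}.
$$

*Variances.* Let $O_0$ be the traceless part of the observable, so that $\|O_0\|^2\leq2^n$. Then

$$
\operatorname{Var}f\leq\operatorname{Tr}[(O_0\otimes O_0)\omega_L]\leq\frac{\|O_0\|^2}{2^n(2^n+1)}+\|O_0\|^2\,\|\omega_L-\omega_{\rm H}\|.
$$

This proves the first bound in Eq. (8) for $L\geq L_0$. For $L<L_0$, that bound exceeds one if $C$ is large enough.

Under $W_l\mapsto W_le^{-itS_a}$, the output is a trigonometric polynomial of degree at most $n$ in $t$, and the distribution of the layers is unchanged. Parseval's identity in $t$ gives $\mathbb E|\partial_{l,a}f|^2\leq n^2\operatorname{Var}f$. Summing over $a$ proves the second bound. ∎

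### 3. Proof of Corollary 8

Part (i) follows from Theorems 3 and 7 and the inequality $\Gamma\leq n$.

For part (ii), the minimum spacing of uniform points satisfies $\Pr[\delta>t]=(1-nt/2\pi)^{n-1}$ for $0\leq t\leq2\pi/n$. Hence, outside an event of probability $\epsilon/3$,

$$
c_\epsilon n^{-2}\leq\delta\leq C_\epsilon n^{-2}.
$$

The expected number of triples contained in some arc of length $t$ is $O(n^3t^2)$. Outside another event of probability $\epsilon/3$, we thus have $\delta_3\geq c_\epsilon n^{-3/2}$. Finally,

$$
\mathbb E\sum_{i\neq j}y_{ij}^{-2}\,\mathbf 1[y_{ij}\geq c_\epsilon n^{-2}]\leq n^4/c_\epsilon,
$$

so Markov's inequality bounds this sum by $C_\epsilon n^4$ outside a third event of probability $\epsilon/3$.

When none of the three events occurs,

$$
\Gamma\leq\delta^2\Big(\sum_{i\neq j}y_{ij}^{-2}+n\delta_3^{-2}\Big)\leq C_\epsilon.
$$

Substituting the bounds on $\delta$ and $\Gamma$ into Theorems 3 and 7 proves Eq. (9). ∎
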